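# How Long Is the Plateau? The Bias Gap at Every Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On the segment from a random initialization to a trained network, the error often stays at chance level for a long stretch. Wang, Wang, Zhou and Ge (2023) traced this plateau to a gap between the last-layer biases. For their $r$-homogeneous-weight network with orthonormal class features, they proved that gradient flow has a gap of $\Omega(1)$ at one stopping time. We determine the gap, up to an additive constant, at that time and at every later time, under weaker assumptions. With initialization scale $\delta$, it grows as $\log t$ until time $\exp(\Theta(\delta^{2-r}))$, with an explicit constant in the exponent, and then freezes. Throughout the growth period the error plateau has asymptotic length $2^{-1/(r-1)}$, and the loss interpolation has a barrier of height $\Theta(\log t)$. For even $r$ and noiseless data we also remove orthogonality: a large and permanent gap appears for arbitrary linearly independent features. For odd $r$ this extension is false.

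## 1 Introduction

The line between the initial and the trained parameters is one of the simplest probes of a loss landscape. Goodfellow et al. (2015) found that the loss decreases along it, a property now called monotonic linear interpolation (MLI). Frankle (2020) found that on deeper networks the loss and error hardly move until close to the end of the line.

Wang et al. (2023) explained this by a mismatch of degrees. At interpolation coefficient $\alpha$, the weights of a depth-$r$ network contribute at order $\alpha^r$ and the last-layer bias at order $\alpha$. The class with the largest bias therefore wins on every input until $\alpha$ is large.

Their main theorem (Theorem 2 there) shows that training creates such a bias gap on balanced data. It assumes small $\delta$, small noise, orthonormal features, dimension $d\ge\widetilde\Omega(\delta^{2-2r})$ and $N\ge\widetilde\Omega(\delta^{1-r})$ samples. It concludes that there exists a time of order $\delta^{2-r}\log(1/\delta)$ at which the margins and the gap are $\Omega(1)$.

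At that time one neuron is still at its initial scale, so the gap might be an artifact of stopping early. Does it survive further training? How large is it, and how long is the plateau? Does it need orthogonal features? We answer these questions in the same model.

### 1.1 Our results

Our first result (Section 3) follows the gap for all time.

**Claim 1 (informal).** *From a time of order $\delta^{2-r}$ onward, the error is zero and the bias gap is $\min(\log t,\log T_k)+O(1)$. Here $T_k=\exp(\Theta(\delta^{2-r}))$ is the time at which the last neuron becomes large.*

Theorem 1 makes this precise and implies the earlier theorem:

| | Wang et al. (2023) | Theorem 1 |
|---|---|---|
| Times | one time $\Theta(\delta^{2-r}\log\frac1\delta)$ | all $t\ge(1+\epsilon)T$, with $T=\Theta(\delta^{2-r})$ explicit |
| Bias gap | $\Omega(1)$ | $\log\min(t,T_k)\pm O(1)$ |
| Margin | $\Omega(1)$ | at least $(1-\epsilon)\log t$ |
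| Dimension | $\widetilde\Omega(\delta^{-(2r-2)})$ | $\delta^{-(4-4/r)}$ suffices |
| Samples | $\widetilde\Omega(\delta^{-(r-1)})$ | no lower bound |

The gap then determines the interpolation curves (Theorem 2).

**Claim 2 (informal).** *Until time $T_k$, the error plateau ends at $\alpha\approx2^{-1/(r-1)}$ for any number of classes, and the loss interpolation is not monotonic. After $T_k$ the plateau shrinks like $(\log t)^{-1/(r-1)}$.*

Finally, we allow correlated features (Section 4).

**Claim 3 (informal).** *For even $r$ and noiseless data, linear independence of the features is enough for a logarithmically growing gap that is never lost.*

### 1.2 Related works

**Monotonic linear interpolation.** Lucas et al. (2021) gave a sufficient condition for MLI and produced violations experimentally. To our knowledge, Wang et al. (2023) remains the strongest result on how training creates the bias gap. The model is theirs. So is the picture in which classes are learned one by one and the last is classified through its bias.

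**Small initialization.** Using the integrated residual as a clock is standard for diagonal networks (Woodworth et al., 2020; Moroshko et al., 2020). Our limit process for correlated features follows the idea that small neurons ascend a correlation function until one of them escapes (Maennel et al., 2018; Kunin et al., 2025). Gusev et al. (2026) study non-monotonic accuracy along the training path, with theory for linear networks.

**Late-time implicit bias.** Lyu and Li (2020), Kunin et al. (2023) and Cai et al. (2025) characterize limiting directions for homogeneous, quasi-homogeneous and nearly homogeneous networks. In Theorem 1 the biases stay bounded while the weights diverge, so a limiting direction does not determine the gap.

## 2 Preliminaries

**Network:** Fix integers $k\ge2$ and $r\ge3$. The $i$-th output is $f_i(x)=h_i(x)+b_i$. The signal is $h_i(x)=z_i(x)^r$, where $z_i(x)=\langle w_i,x\rangle$ and $w_i$ is row $i$ of $W\in\mathbb R^{k\times d}$.

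**Dataset:** Class $j\in[k]$ is a set $\mathcal S_j$ of $N/k$ independent samples $x=v_j+\xi_x$, with $\xi_x\sim\mathcal N(0,\frac{\sigma^2}{d}I)$. We write $\mathbb E_j$ for the average over $\mathcal S_j$.

**Optimization:** Let $s(\cdot)$ be the softmax map and $u(x)=s(f(x))$. We run gradient flow on $L=\sum_j\mathbb E_j[-\log u_j(x)]$ from $b=0$. This is the time normalization of Wang et al. With residuals $\rho_i(x)=\mathbf 1_{x\in\mathcal S_i}-u_i(x)$,

$$\dot w_i=r\sum_j\mathbb E_j[\rho_i z_i^{r-1}x],\qquad \dot b=\sum_j\mathbb E_j[e_j-u(x)].\tag{1}$$

The flow exists for all time, since its length on $[0,t]$ is at most $\sqrt{tL(0)}$. We set $q_j=\mathbb E_j[1-u_j]$ and $Q_j(t)=\int_0^tq_j$.

**Linear interpolation:** For a training time $t$, the network $f^{[\alpha]}$ has weights $(1-\alpha)W^{(0)}+\alpha W^{(t)}$ and biases $\alpha b^{(t)}$.

**Notations:** Put $\Delta_i=b_k-b_i$ and $\Delta_{\min}=\min_{i<k}\Delta_i$. The margin of $x\in\mathcal S_j$ is $f_j(x)-\max_{i\ne j}f_i(x)$. We write $A\pm B$ for a number within $B$ of $A$. Also $\bar w=w/\|w\|$ and $H_n=1+\frac12+\dots+\frac1n$.

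## 3 Training dynamics for the bias gap at all times

In this section $v_j=e_j$, and the entries of $W^{(0)}$ are absolute values of independent $\mathcal N(0,\delta^2)$ variables. Label the classes so that $W^{(0)}_{1,1}>\dots>W^{(0)}_{k,k}$. With $B_0=0$, define

$$B_j=\frac{(W^{(0)}_{j,j})^{2-r}}{r(r-2)},\qquad T=\sum_{m=1}^{k-1}\frac{k-m+1}{k-m}(B_m-B_{m-1}),\qquad \Lambda=\frac{k}{k-1}(B_k-B_{k-1}).$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $k,r,\epsilon$, with the following property. Suppose*

$$\delta\le c,\qquad \sigma\sqrt{\log N}\le c\min\big(1,\ \delta^{2-2/r}\sqrt d\big).$$

*With probability at least $1-\epsilon$, both $T$ and $\Lambda$ are $\Theta(\delta^{2-r})$, and there is a time $T_k$ with $\log T_k=(1\pm\epsilon)\Lambda$ such that for all $t\ge(1+\epsilon)T$:*

1. *zero error: every sample has margin at least $(1-\epsilon)\log t$;*
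2. *bias gap: $\Delta_{\min}(t)=\log\min(t,T_k)\pm C$;*
3. *other gaps: for $i<k$, we have $\Delta_i(2T)=H_{k-i}\log T\pm C$, and $\Delta_i(t)=\Delta_{\min}(t)\pm C$ if $t\ge(2T)^{k-1}$.*

So the biases first record the whole order of learning, with harmonic spacing. Later, up to constants, they only record which class was last.

We sketch the argument here and give the proof in Appendix B. The size of neuron $j$ on its own class is tracked by the increasing quantity

$$y_j(t)=W^{(0)}_{j,j}+r\int_0^t\mathbb E_j\big[(1-u_j)|z_j|^{r-1}\big].$$

**Proposition 1 (Induction Hypothesis).** *There is $K=K(k,\epsilon)$ such that, for any small constant $\kappa>0$ and $c$ small enough, the following holds with probability at least $1-\epsilon$. For all $t\ge0$, $x\in\mathcal S_j$ and $i\ne j$,*

$$|z_j(x)-y_j|\le\kappa y_j,\qquad |z_i(x)|\le2K\delta+\kappa y_j.\tag{IH}$$

**Each class has a finite budget.** By (IH), $\dot y_j\approx rq_jy_j^{r-1}$. Since $r>2$, the total residual $Q_j(\infty)$ is at most about $B_j$. Only $O(1)$ of it remains after the time $T_j$ at which $y_j=1$.

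**The biases follow their own flow.** Before $T_j$, class $j$ acts on the biases almost as if all signals were zero. After $T_j$ its total effect is $O(1)$. The resulting flow is non-expansive, so these errors are never amplified.

**Lemma 1 (Bias-Only Flow).** *Let $0\le T_1\le\dots\le T_k\le\infty$ and $U(t)=\{j:t<T_j\}$. Let $\dot\beta=\sum_{j\in U(t)}(e_j-s(\beta))$ with $\beta(0)=0$, and put $g_i=\beta_k-\beta_i$ for $i<k$.*

1. *If $b(0)=0$ and $\dot b=\sum_{j\in U(t)}(e_j-s(b))+\zeta$, then $\|b(t)-\beta(t)\|\le\int_0^t\|\zeta\|$.*
2. *The functions $g_1\ge\dots\ge g_{k-1}\ge0$ are non-decreasing, and $\|\beta(t)\|=O(\log(2+\min(t,T_k)))$. For $t\ge T_{k-1}$,*
$$g_{k-1}=\log(1+\min(t,T_k)-T_{k-1})\pm O(1),\qquad \dot g_i=O\Big(\frac1{1+t-T_{k-1}}\Big).$$
3. *Suppose $\log(1+T_{m+1}-T_m)=\ell\pm O(1)$ for $1\le m\le k-2$, and $t\ge T_{k-1}$. If $g_{k-1}=\ell\pm O(1)$, then $g_i=H_{k-i}\ell\pm O(1)$. If $g_{k-1}\ge(k-1)\ell-O(1)$, then $g_i=g_{k-1}\pm O(1)$.*

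**The last budget is spent slowly.** While $n\ge2$ classes remain in $U$, each spends its budget at average rate about $1-1/n$. This gives $T$. When only class $k$ remains, its spending grows like $b_k\approx\frac{k-1}{k}\log t$. This gives $\Lambda$.

### 3.1 Plateau and barrier for $r$-homogeneous-weight network

Theorem 3 of Wang et al. bounds the plateau in terms of the ratios $\Delta_j/W_{j,j}^r$ of the trained network. We can now evaluate such ratios and locate the end of the plateau from both sides. For $j<k$ let

$$\alpha_j=\Big(\frac{\Delta_j(t)}{\Delta_j(t)+\log t}\Big)^{1/(r-1)}.$$

**Theorem 2.** *In the setting of Theorem 1, with $c$ small enough and on the same event, the following hold for all $t\ge(1+\epsilon)T$ and $\alpha\in[\delta^r,1]$.*

1. *The network $f^{[\alpha]}$ classifies $\mathcal S_k$ correctly. For $j<k$, it assigns all of $\mathcal S_j$ to class $k$ if $\alpha\le(1-\epsilon)\alpha_j$, and to class $j$ if $\alpha\ge(1+\epsilon)\alpha_j$.*
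2. *Its average loss is $\frac1k\sum_{j<k}\big(\alpha\Delta_j-\alpha^r(\Delta_j+\log t)\big)_+\pm\epsilon\log t$.*

The proof is in Appendix C. The plateau at error $1-1/k$ thus ends at $(1\pm\epsilon)\min_j\alpha_j$. By Theorem 1,

$$\min_j\alpha_j=2^{-1/(r-1)}\pm O(1/\log t)\qquad\text{for }(1+\epsilon)T\le t\le T_k.$$

For $t>T_k$ it is of order $(\Lambda/\log t)^{1/(r-1)}$.

For $t\le T_k$, the average loss at $\alpha=\frac12$ is at least $(\frac1{4k}-\epsilon)\log t-O(1)$. At $\alpha=0$ it is about $\log k$. Taking $\epsilon<\frac1{4k}$ shows that MLI fails for the loss in this model.

## 4 Bias gap for correlated features

We now let $v_1,\dots,v_k$ be any linearly independent vectors, with arbitrary norms and angles.

**Theorem 3.** *Let $r\ge4$ be even, $\sigma=0$ and $W^{(0)}=\delta W^\circ$. For Lebesgue-almost every $W^\circ$ there are a labeling of the classes and constants $c,C>0$, independent of $\delta$, such that for all $\delta\le c$ and $t\ge C\delta^{2-r}$:*

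1. *zero error: every margin is at least $\log t-C$;*
2. *bias gap: $\Delta_{\min}(t)\ge\min(\log t,\,c\delta^{2-r})-C$;*
3. *plateau: if $\log t\le c\delta^{2-r}$, then $\Delta_{\min}(t)\le\log t+C(\log t)^{2/r}$, and $f^{[\alpha]}$ has error $1-1/k$ for all $\alpha\in[\delta^r,c]$.*

This covers Gaussian initialization, with or without absolute values, with probability one.

The coordinates of a neuron no longer decouple, so the proof (Appendix D) follows the loss instead. The gradient can only be small near the loss values $n\log n$. Each escaping neuron pushes the loss below one such value, and the loss then falls quickly to the next. After $k-1$ escapes it is near zero while one neuron is still small, which forces a gap.

The parity assumption cannot be dropped.

**Proposition 2.** *Let $r\ge3$ be odd, $k=2$ and $\sigma=0$. Let $v_1,v_2$ be unit vectors with $\langle v_1,v_2\rangle=-\chi\in(-1,0)$. There is $C=C(r,\chi)$ such that $\|W^{(0)}\|\le1/C$ implies $|b_1-b_2|\le C$ at all times.*

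## 5 Conclusion

In the $r$-homogeneous-weight network, the bias gap grows for an exponentially long time and is never lost. With orthonormal features, the plateau length during this period depends asymptotically only on $r$. For even $r$ the gap does not rely on orthogonality. We have not treated correlated features together with noise. Deriving the gap from the training dynamics of a fully-connected ReLU network also remains open.

## A Proof for the bias-only flow

**Proof of Lemma 1.**

*Part 1.* The softmax is the gradient of a convex function, so $\langle b-\beta,s(b)-s(\beta)\rangle\ge0$. Hence $\frac d{dt}\|b-\beta\|\le\|\zeta\|$ wherever $b\neq\beta$.

*Part 2.* The entries of $\beta$ sum to zero, and those indexed by $U(t)$ are equal by symmetry. Also $\beta$ is zero before $T_1$ and constant after $T_k$.

For $1\le m<k$, call $[T_m,T_{m+1})$ phase $m$, and put $n=k-m$ and $s=s(\beta)$. In this phase $\dot\beta_k=1-ns_k$, and $\dot\beta_i=-ns_i$ for $i\le m$. So for $i\le m$,

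$$\dot g_i=\sum_{l\le m}s_l+ns_i,\qquad \frac d{dt}e^{-\beta_i}=\frac n{\sum_le^{\beta_l}}.\tag{2}$$

The last expression does not depend on $i$, so the order $\beta_1\le\dots\le\beta_m\le\beta_k$ is preserved. Consequently $0\le\dot g_i\le ks_m$, $\dot g_m\ge s_m$ and $e^{-g_m}/k\le s_m\le e^{-g_m}$. Since $g_m(T_m)=0$,

$$1+(t-T_m)/k\le e^{g_m}\le1+k(t-T_m).$$

Hence $\dot g_i=O(1/(1+t-T_m))$. Summing over the phases and using $\beta_k=\frac1k\sum_ig_i$ proves part 2.

*Part 3.* In phase $m$, (2) gives $e^{-\beta_i(t)}=e^{-\beta_i(T_m)}+e^{-\beta_m(t)}-e^{-\beta_m(T_m)}$ for $i<m$. The subtracted term is the smallest of the three, so $\beta_i(t)=\min(\beta_i(T_m),\beta_m(t))\pm\log2$. Thus $\sum_i\beta_i=0$ becomes

$$(n+1)\beta_k-g_m+\sum_{i<m}\min\big(\beta_i(T_m),\beta_k-g_m\big)=\pm O(1).\tag{3}$$

The left side increases in $\beta_k$ with slope at least $2$. So any solution of (3) equals $\beta_k$ up to $O(1)$.

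By the proof of part 2, $g_i(T_m)\ge\ell-O(1)$ for $i<m$. If $g_m=\ell\pm O(1)$, then $\beta_k(T_m)+\ell/(n+1)$ solves (3), because $(n+1)\beta_k(T_m)+\sum_{i<m}\beta_i(T_m)=0$. So each $\beta_i$ with $i<m$ has moved by $O(1)$ in this phase, and $g_i$ has gained $\ell/(k-m+1)\pm O(1)$. Summing over $m=i+1,\dots,k-1$ proves the first claim.

The same computation shows $\min_i\beta_i(T_{k-1})\ge-\frac{k-1}k\ell-O(1)$. If $g_{k-1}\ge(k-1)\ell-O(1)$, then $\frac{k-1}kg_{k-1}$ solves (3) for $m=k-1$, and every minimum equals its second argument up to $O(1)$. This proves the second claim. ∎

For any choice of switching times, (1) has the form in part 1 with

$$\zeta=\sum_{j\in U}\mathbb E_j[s(b)-u(x)]+\sum_{j\notin U}\mathbb E_j[e_j-u(x)].\tag{4}$$

A term of the second sum has $\ell_1$ norm $2q_j$. The next lemma handles the first sum.

**Lemma 2.** *If $h_j(x)-h_i(x)\le C_0$ for all $i$, then*

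$$\|s(b)-u(x)\|_1\le2e^{C_0}\sum_{i\ne j}u_i(x)\,|h_j(x)-h_i(x)|.$$

**Proof.** Let $\tilde u_i=u_ie^{h_j-h_i}$. Then $s(b)=\tilde u/\|\tilde u\|_1$, so $\|s(b)-\tilde u\|_1=|1-\|\tilde u\|_1|\le\|\tilde u-u\|_1$. Now use $|e^a-1|\le e^{C_0}|a|$ for $a\le C_0$. ∎

## B Proof of training dynamics

Hidden constants depend only on $k,r,\epsilon$. We choose $\kappa$ small in terms of these, and then $c$ small in terms of $\kappa$. The notation $O_\kappa$ also allows dependence on $\kappa$. Everything after the next lemma is deterministic.

**Lemma 3 (Initialization).** *There are $K=K(k,\epsilon)$ and $\eta=O(c)$ such that, with probability at least $1-\epsilon$:*

1. *$\delta/K\le W^{(0)}_{i,j}\le K\delta$ for $i,j\in[k]$, and the diagonal entries differ pairwise by at least $\delta/K$;*
2. *$|z_i^{(0)}(x)-W^{(0)}_{i,j}|\le\eta\delta$ for $x\in\mathcal S_j$;*
3. *$\langle x,x'\rangle=1\pm\eta$ within a class, and $|\langle x,x'\rangle|\le\eta\delta^{2-2/r}$ across classes.*

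**Proof.** Part 1 concerns $k^2$ independent continuous variables whose law, after division by $\delta$, is fixed. Its probability tends to one as $K\to\infty$.

Markov's inequality gives $\|w_i^{(0)}\|=O(\delta\sqrt d)$. Gaussian tail bounds and a union bound then give $\|\xi_x\|=O(\sigma\sqrt{\log N})\le1$ and $|\langle w_i^{(0)},\xi_x\rangle|=O(\delta\sigma\sqrt{\log N})$. They also bound $|\langle e_j,\xi_x\rangle|$ and, for $x\ne x'$, $|\langle\xi_x,\xi_{x'}\rangle|$ by $O(\sigma\sqrt{\log N/d})$. The assumption on $\sigma$ yields parts 2 and 3. ∎

By part 1, each of $B_j$, $B_j-B_{j-1}$, $T$ and $\Lambda$ is $\Theta(\delta^{2-r})$. Put $a_j=y_j^r$ and $D_j=\max_{i\ne j}b_i-b_j$.

**Lemma 4 (Budget and Signal).** *Suppose (IH) holds on $[0,t]$, and let $0\le t'<t$.*

- *(a) $\int_{t'}^tq_j=(1\pm O(\kappa))\frac{y_j(t')^{2-r}-y_j(t)^{2-r}}{r(r-2)}$. In particular $Q_j(t)\le(1+O(\kappa))B_j$.*
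- *(b) $h_j(x)-h_i(x)=(1\pm O(\kappa))a_j\pm O(\delta^r)$ for $x\in\mathcal S_j$ and $i\ne j$.*
- *(c) $(1-O(\kappa))a_j(t)\le\max_{[0,t]}D_j+\log(2+t)+O_\kappa(1)$.*
- *(d) If $X=(t-t')y_j(t')^{r-2}$ exceeds a large constant, then $(1+O(\kappa))a_j(t)\ge\min_{[t',t]}D_j+\log X-O(1)$.*
- *(e) $a_j(t)=(1\pm O(\kappa))\log(2+t)\pm O(\delta^{2-r})$.*

**Proof.** By (IH), $\dot y_j=(1\pm O(\kappa))rq_jy_j^{r-1}$, which integrates to (a). Taking $r$-th powers in (IH) gives (b). By (b),

$$\Omega(1)\min\big(1,e^{D_j-(1+O(\kappa))a_j}\big)\le q_j\le O(1)\,e^{D_j-(1-O(\kappa))a_j}.$$

We have $\dot a_j=O(a_j^{2-2/r}q_j)$ and $a_j^{2-2/r}=O_\kappa(e^{\kappa a_j})$. So the upper bound gives $\frac d{dt}e^{(1-C_1\kappa)a_j}\le O_\kappa(e^{D_j})$ for a constant $C_1$. Integrating, and using $D_j(0)=0$, proves (c).

By (a), $q_j=O(1/X)$ at some time in $[t',t]$. The lower bound at that time and the monotonicity of $a_j$ prove (d).

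Finally, $\|\dot b\|_1\le2\sum_jq_j$, so $|D_j|=O(\delta^{2-r})$ by (a). Then (e) follows from (c), and from (d) with $t'=0$. If (d) does not apply, then $t=O(\delta^{2-r})$ and the lower bound in (e) is trivial. ∎

**Proof of Proposition 1.** Define

$$y_{ij}=W^{(0)}_{i,j}+r\int_0^t\mathbb E_j[\rho_iz_i^{r-1}],\qquad F_{ij}=r\int_0^t\mathbb E_j\big[|\rho_i||z_i|^{r-1}\big].$$

Integrate (1) and take the inner product with $x\in\mathcal S_j$. Lemma 3 gives

$$|z_i(x)-y_{ij}|\le\eta\delta+\eta F_{ij}+\eta\delta^{2-2/r}\sum_{l\ne j}F_{il}.\tag{5}$$

Let $t^\ast=\exp(M\delta^{2-r})$. We take the constant $M$ so large that Lemma 4(e) gives $\frac12\log t\le a_j(t)\le2\log t$ whenever it applies with $t\ge t^\ast$.

**Stage 1: $t\le t^\ast$.** We maintain the stronger hypothesis that $y_{ij}>0$ and $|z_i(x)-y_{ij}|\le\kappa y_{ij}$ for all $i,j$ and $x\in\mathcal S_j$. It holds strictly at $t=0$.

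While it holds, all $z_i(x)$ are positive. So $y_{jj}=y_j$, and $y_{ij}=W^{(0)}_{i,j}-F_{ij}$ for $i\ne j$. Hence $y_{ij},F_{ij}\le K\delta$ for $i\ne j$, and (IH) holds.

For $i\ne j$ we have $\dot y_{ij}\ge-rq_j(2y_{ij})^{r-1}$, which gives

$$y_{ij}^{2-r}\le y_{ij}(0)^{2-r}+O(Q_j)=O(\delta^{2-r}).$$

So every $y_{ij}$ is $\Omega(\delta)$. By Lemma 4(e), $F_{ii}\le y_i=O(\delta^{2/r-1})$. The right side of (5) is therefore at most $O(\eta\delta)+\eta y_j\mathbf 1_{i=j}\le\kappa y_{ij}/2$. By continuity, the hypothesis holds strictly up to $t^\ast$.

**Stage 2: $t\ge t^\ast$.** While (IH) holds, $y_{jj}=y_j$, and the $y_j$ are at least $1$ and within a factor $2$ of each other. For $i\ne j$,

$$\dot F_{ij}\le rq_j(2\kappa y_j)^{r-1}\le(4\kappa)^{r-1}\dot y_j\le\tfrac\kappa4\dot y_j,$$

where the last step uses $r\ge3$. Hence $F_{ij}\le K\delta+\kappa y_j/4$ and $|y_{ij}|\le2K\delta+\kappa y_j/4$. The right side of (5) is now $O(\eta y_j)$. So (IH) holds with $\kappa/2$ in place of $\kappa$, and by continuity it never fails. ∎

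**Proof of Theorem 1.** Let $T_j$ be the time at which $y_j=1$, or $\infty$ if there is none.

**Comparison.** By Lemma 4(a), $\int_{T_j}^\infty q_j=O(1)$. By Lemmas 2 and 4(a,b),

$$\int_0^{T_j}\mathbb E_j\|s(b)-u(x)\|_1=O\Big(\int_0^{T_j}(\delta^r+y_j^r)q_j\Big)=O\Big(\delta^2+\int_0^1y\,dy\Big)=O(1).\tag{6}$$

So the error (4) satisfies $\int_0^\infty\|\zeta\|=O(1)$. Apply Lemma 1 with the classes sorted by $T_j$. It gives $\|b-\beta\|=O(1)$ and $\|b\|=O(\log(2+t))$ at all times.

**The first $k-1$ switching times.** For $j\in U$ and $n=|U|$, we have $\dot b_j=1-ns_j(b)+\zeta_j$. Equivalently,

$$1-s_j(b)=1-\tfrac1n+\tfrac1n(\dot b_j-\zeta_j).\tag{7}$$

Let $P(t)=\int_0^t(1-1/|U|)$. Integrating (7) over at most $k$ phases and using (6), we get

$$Q_j(t)=P(t)\pm O(\log(2+t))\qquad\text{for }t\le T_j.$$

While $|U|\ge2$ we have $P(t)\ge t/2$. Since $Q_j=O(\delta^{2-r})$, at least $k-1$ classes leave $U$ by time $O(\delta^{2-r})$.

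At such an exit, Lemma 4(a) gives $P(T_j)=B_j\pm O(\kappa\delta^{2-r})$. It also gives $P(T_j)\le B_i+O(\kappa\delta^{2-r})$ whenever $T_i\ge T_j$. The $B_j$ are separated by $\Omega(\delta^{2-r})$, so $T_1<\dots<T_k$. With $T_0=0$, it follows that

$$T_m-T_{m-1}=\tfrac{k-m+1}{k-m}(B_m-B_{m-1})\pm O(\kappa\delta^{2-r})\qquad(1\le m<k).$$

Thus $T_{k-1}=(1\pm O(\kappa))T$, and Lemma 1(3) applies with $\ell=\log T$.

**The last switching time.** On $[T_{k-1},T_k]$, Lemma 1(2,3) gives $\beta_k=\frac{k-1}k\log(1+t-T_{k-1})\pm O(\ell)$. Integrating (7) with $n=1$ yields

$$Q_k(t)=B_{k-1}+\tfrac{k-1}k\log(1+t-T_{k-1})\pm O(\kappa\delta^{2-r}).$$

Since $Q_k$ is bounded, $T_k$ is finite. Then $Q_k(T_k)=(1\pm O(\kappa))B_k$ gives $\log T_k=(1\pm O(\kappa))\Lambda$.

**Bias gaps.** For $t\ge(1+\epsilon)T$ we have $\min(t,T_k)-T_{k-1}=\Theta(\min(t,T_k))$. Parts 2 and 3 of the theorem follow from Lemma 1 and $\|b-\beta\|=O(1)$.

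**Margins.** For $j<k$ we have $D_j=g_j\pm O(1)$ at all times, and $g_j$ is non-decreasing. Take $t'=(t+T_{k-1})/2$. Then $y_j(t')\ge1$, and $g_j(t)-g_j(t')=O(1)$ by Lemma 1(2). Also $D_k\le O(1)$ at all times. Lemma 4(c,d) now gives

$$a_j(t)=\Delta_j+\log t\pm O(\kappa\log t)\quad(j<k),\qquad a_k(t)=O(\log t).\tag{8}$$

By Lemma 4(b), every margin in class $j$ is at least $(1-O(\kappa))a_j-D_j-1$. For $j<k$ this is at least $(1-O(\kappa))\log t$ by (8).

For class $k$ we have $-D_k=\Delta_{\min}$, which is $\log t\pm O(1)$ if $t\le2T_k$. If $t>2T_k$, Lemma 4(d) with $t'=T_k$ gives $(1+O(\kappa))a_k\ge\log t-\Delta_{\min}-O(1)$. In both cases the margin is at least $(1-O(\kappa))\log t$. Taking $\kappa$ small completes the proof. ∎

## C Proof for plateau and barrier

**Proof of Theorem 2.** Let $x\in\mathcal S_j$. By (IH), the interpolated pre-activation of neuron $i$ is $\alpha y_j(\mathbf 1_{i=j}\pm\kappa)\pm O(\delta)$. Using $|(X+Y)^r-X^r|\le\kappa|X|^r+O_\kappa(|Y|^r)$, we obtain

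$$f_i^{[\alpha]}(x)-\alpha b_k=-\alpha\Delta_i+(\mathbf 1_{i=j}\pm O(\kappa))\alpha^ra_j\pm O_\kappa(\delta^r).\tag{9}$$

Since $\alpha\ge\delta^r$ and $\Delta_{\min}=\Omega(\log\frac1\delta)$, the last term is at most $\kappa\alpha\Delta_{\min}$. For $j=k$ this shows that output $k$ is the largest.

For $j<k$, put $A=\alpha^{r-1}(\Delta_j+\log t)$. By (8), the right side of (9) divided by $\alpha$ is

$$-\Delta_i+A\mathbf 1_{i=j}\pm O(\kappa)(A+\Delta_{\min}).$$

Lemma 1(2) gives $\Delta_j=O(\Delta_{\min})$. There are two cases.

- If $\alpha\le(1-\epsilon)\alpha_j$, then $A\le(1-\epsilon)\Delta_j$. The main term is $0$ for $i=k$ and at most $-\epsilon\Delta_{\min}$ otherwise. The error is $O(\kappa\Delta_{\min})$.
- If $\alpha\ge(1+\epsilon)\alpha_j$, then $A\ge(1+\epsilon)\Delta_j$. The main term is at least $\epsilon A/2$ for $i=j$ and at most $0$ otherwise. The error is $O(\kappa A)$.

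This proves part 1. The loss of $x$ is within $\log k$ of $\max_if_i^{[\alpha]}(x)-f_j^{[\alpha]}(x)$, so (8) and (9) also give part 2. ∎

## D Proof for correlated features

Until the proof of Proposition 2, $r$ is even, so all signals are non-negative. Constants may depend on $r$, the features and $W^\circ$, and $o(1)$ refers to $\delta\to0$.

Write $z_{ij},u_{ij},\rho_{ij}$ for $z_i(v_j),u_i(v_j),\rho_i(v_j)$. Let $v_j^\ast$ be the dual basis in the span of the features. By (1), $\langle\dot w_i,v_j^\ast\rangle=r\rho_{ij}z_{ij}^{r-1}$. Also $|\rho_{ij}|\le q_j\le L$. Therefore

$$\|\nabla L\|=\Omega\Big(\|\dot b\|+\sum_{i,j}|\rho_{ij}||z_{ij}|^{r-1}\Big),\qquad \|\dot w_i\|=O(L\|w_i\|^{r-1}).\tag{10}$$

Put $\psi(n)=n\log n$, with $\psi(0)=0$. For $U\subseteq[k]$ with $n=|U|\ge2$ and $i\in U$, let

$$\Phi_i^U(w)=\langle w,v_i\rangle^r-\frac1n\sum_{j\in U}\langle w,v_j\rangle^r.$$

### D.1 The first $k-1$ classes

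The *limit process* starts from $U=[k]$, with $\omega_i(0)$ equal to row $i$ of $W^\circ$. Each $\omega_i$ with $i\in U$ follows $d\omega_i/d\theta=\nabla\Phi_i^U(\omega_i)$. When a row blows up, its index is removed from $U$. The process stops when one index remains.

**Lemma 5.** *For almost every $W^\circ$, each phase ends in finite time with exactly one blow-up. The row that blows up has $\Phi_i^U(\omega_i)>0$ near that time.*

**Proof.** Consider one flow, with $\Phi=\Phi_i^U$. Only the component in $V=\mathrm{span}\{v_j:j\in U\}$ moves, so we work in $V$. In the clock $\int\|\omega\|^{r-2}d\theta$, the direction $\bar\omega$ follows gradient ascent of $\Phi$ on the unit sphere, and $\log\|\omega\|$ has derivative $r\Phi(\bar\omega)$.

We use two known results.

- A gradient trajectory of a real-analytic function on a sphere converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2017, Theorem 2).

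At a critical point $p$ we have $\nabla\Phi(p)=r\Phi(p)p$. If $\Phi(p)=0$, linear independence gives $\langle p,v_j\rangle=0$ for all $j\in U$, which is impossible.

Suppose $\Phi(p)<0$, and let $J=\nabla^2\Phi(p)-r\Phi(p)I$. Then $Jp=r(r-2)\Phi(p)p$, and the restriction of $J$ to $p^\perp$ is the spherical Hessian. Take $v\in V$ with $\langle v,v_j\rangle=\mathbf 1_{j=i}$ for $j\in U$. Then

$$v^\top Jv=r(r-1)(1-\tfrac1n)\langle p,v_i\rangle^{r-2}-r\Phi(p)\|v\|^2>0.$$

So the spherical Hessian has a positive eigenvalue.

Applying the second result to the time-one map, almost every direction converges to a point with $\Phi>0$. Then $\|\omega\|$ grows exponentially in the new clock, which means blow-up at finite $\theta$. The blow-up time is homogeneous of degree $2-r$ in the starting point, so its finite level sets are null.

Now induct over phases. Fix the order and the initial rows of the classes already removed. These determine the earlier phase boundaries. Each remaining row is a diffeomorphic image of its initial value, on the open set where it has survived. Null sets therefore pull back to null sets. By Fubini's theorem, the next blow-up times are finite and distinct almost everywhere. ∎

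Label the classes so that row $m$ blows up at $\theta_m$, where $0=\theta_0<\theta_1<\dots<\theta_{k-1}$.

**Lemma 6 (Loss Levels).**

1. *Let $|U|=n\ge2$ and let $\mu$ be small. If $L\le\psi(n)+\mu$ and $\|w_i\|\le\mu$ for all $i\in U$, then $\|\dot w_i-\nabla\Phi_i^U(w_i)\|=O(\sqrt\mu)\|w_i\|^{r-1}$ for $i\in U$.*
2. *Let $I$ be a compact interval containing none of $\psi(0),\dots,\psi(k)$. Then $\|\nabla L\|$ is bounded away from zero on $\{L\in I\}$.*

**Proof.** For part 1, let $\pi$ be the softmax of $(b_i)_{i\in U}$. Then

$$L=-\sum_{j\notin U}\log u_{jj}-\sum_{j\in U}\log\sum_{i\in U}u_{ij}-\sum_{j\in U}\log\pi_j\pm O(\mu^r).$$

The first two terms are non-negative. The third is $\psi(n)+n\,\mathrm{KL}(\mathrm{unif}\,\|\,\pi)$. So the first two terms and the divergence are $O(\mu)$. By Pinsker's inequality, $\rho_{ij}=\mathbf 1_{j=i}-\frac1n\mathbf 1_{j\in U}\pm O(\sqrt\mu)$ for $i\in U$. Substitute this in (1).

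For part 2, take any sequence of parameters with bounded loss and $\nabla L\to0$. Pass to a subsequence on which $(u_{ij})$ converges to a matrix $u^\infty$. It has positive diagonal because the loss is bounded. It is doubly stochastic because $\nabla_bL\to0$.

Let $U=\{j:u^\infty_{jj}<1\}$. Rows and columns outside $U$ are coordinate vectors, and (10) gives $z_{jj}\to0$ for $j\in U$. For distinct $i,j\in U$,

$$u_{ij}/u_{jj}=e^{z_{ij}^r-z_{jj}^r+b_i-b_j}\ge e^{b_i-b_j-z_{jj}^r}.$$

Using this for both $(i,j)$ and $(j,i)$ shows that $b_i-b_j$ is bounded. Hence $u_{ij}^\infty>0$, and (10) gives $z_{ij}\to0$. The columns of $u^\infty$ indexed by $U$ therefore coincide. By double stochasticity they are uniform on $U$, so $L\to\psi(|U|)$. ∎

**Lemma 7.** *For every small enough constant $\mu>0$ there are times $T_m=(\theta_m+o(1))\delta^{2-r}$ and $t_m=T_m+\log(1/\delta)$, for $1\le m<k$, such that:*

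- *(a) for $i>m$, $\|w_i\|=O(\delta)$ on $[0,t_m]$ and $w_i(t_m)/\delta\to\omega_i(\theta_m)$;*
- *(b) $\|w_m\|\le\mu$ on $[0,T_m]$, and $\int_0^{T_m}\|w_m\|^r=O(1)$;*
- *(c) $L(T_m)\le\psi(k-m+1)-\Omega(1)$ and $L(t_m)\le\psi(k-m)+o(1)$.*

**Proof.** Part (a) and the second bound in (c) hold for $m=0$ with $t_0=0$. Assume them for $m-1$. Put $U=\{m,\dots,k\}$, $n=|U|$ and $\Phi=\Phi_m^U$.

**Tracking the limit.** The loss stays below $\psi(n)+o(1)$. While the rows in $U$ are $O(\delta)$, Lemma 6(1) applies with a parameter tending to zero. By Grönwall's inequality, $w_i(\delta^{2-r}\theta)/\delta\to\omega_i(\theta)$ for $i\in U$, uniformly from the start of the phase up to any fixed $\theta'<\theta_m$.

**Escape.** The value $\Phi(\bar\omega_m)$ is non-decreasing and eventually positive. By Sard's theorem, $\Phi$ has a regular value $\gamma>0$ on the unit sphere of $\mathbb R^d$ with $\gamma<\Phi(\bar\omega_m(\theta'))$ for all $\theta'$ near $\theta_m$. The spherical gradient is bounded away from zero on the compact level set $\{\Phi=\gamma\}$.

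Take $\mu$ small, and suppose the rows in $U$ have norm at most $\mu$. Lemma 6(1) shows that $\Phi(\bar w_m)$ has positive derivative whenever it equals $\gamma$. So it stays above $\gamma$ after time $\theta'\delta^{2-r}$, and

$$\tfrac d{dt}\|w_m\|\ge(r\gamma-O(\sqrt\mu))\|w_m\|^{r-1}\ge\gamma\|w_m\|^{r-1}.\tag{11}$$

Let $T_m$ be the first time at which $\|w_m\|=\mu$. By (11),

$$0\le\delta^{r-2}T_m-\theta'\le\|\omega_m(\theta')\|^{2-r}/\gamma+o(1).$$

The first term on the right tends to zero as $\theta'\to\theta_m$. The other limit rows are bounded up to $\theta_m$. By (10), on this short interval and for a further time $\log(1/\delta)$, their rescaled counterparts $w_i/\delta$ move by $O(\|\omega_m(\theta')\|^{2-r})+o(1)$. In particular those rows stay below $\mu$, as supposed.

Letting $\delta\to0$ and then $\theta'\to\theta_m$ proves (a) and the formula for $T_m$. For (b), fix $\theta'$. The integral is $O(\delta^2)$ before time $\theta'\delta^{2-r}$, and $O(\mu^2)$ afterwards by (11).

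**Loss drop.** By (11), $-\dot L\ge\|\dot w_m\|^2\ge\gamma\|w_m\|^{r-1}\frac d{dt}\|w_m\|$. Hence $L(T_m)\le\psi(n)-\gamma\mu^r/r+o(1)$. By Lemma 6(2), the loss then falls below any fixed level above $\psi(n-1)$ in bounded time. Since $\log(1/\delta)\to\infty$, this proves (c). ∎

### D.2 The last class

**Proof of Theorem 3.** Fix $\mu$ as in Lemma 7, with $\mu\|v_j\|\le1$ for all $j$.

**Margins.** After $t_{k-1}$ we have $L=o(1)$, so $L=\Theta(\sum_jq_j)$. Put $\lambda=\log(1/L)$. Every margin is at least $\lambda-1$, so

$$z_{jj}^r+b_j-b_i\ge\lambda-1\qquad(i\ne j).\tag{12}$$

Adding (12) for $(i,j)$ and $(j,i)$ shows that $|z_{jj}|\ge1$ for all classes except possibly one, say $j_0$. By (10), $q_j=O(\|\nabla L\|)$ for $j\ne j_0$. The same holds for $j_0$, since $q_{j_0}\le\dot b_{j_0}+\sum_{j\ne j_0}q_j$. Thus $-\dot L=\Omega(L^2)$, and

$$L(t)=O\big(1/(1+t-t_{k-1})\big).\tag{13}$$

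This proves part 1 for $t\ge2t_{k-1}$.

**The gap grows.** By (10) and (13), $\|w_k\|^{2-r}\ge\Omega(\delta^{2-r})-O(\log t)$. So there is $G=\Theta(\delta^{2-r})$ such that $\|w_k\|=O(\delta)$ up to time $e^{3G}$. By (12) with $j=k$,

$$\Delta_{\min}\ge\lambda-2\ge\log t-O(1)\qquad\text{on }[2t_{k-1},e^{3G}].$$

**The gap is never lost.** After time $e^{3G}$ we have $\lambda\ge3G-O(1)$. Whenever $\Delta_{\min}\in[0,2G]$, (12) gives $z_{jj}^r\ge\lambda/4$ for every $j$. At such times $\|\nabla L\|=\Omega(L\lambda^{1-1/r})$. Since $\dot\lambda=\|\nabla L\|^2/L$,

$$\|\dot b\|=O(L)=O(\dot\lambda\,\lambda^{2/r-2}).$$

The total movement of $b$ over all these times is therefore $O(G^{2/r-1})=o(1)$. The gap starts above $2G$, so it never falls below $2G-1$. This proves part 2.

**The weights stay small.** Fix $t\in[2t_{k-1},e^{3G}]$. Set $T_k=\infty$ and $R=1+\max_{[0,t]}\|W\|_F$. We show in three steps that $R^r=O(\log t)$.

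*Step 1: $|z_{jj}|=\Omega(1)$ on $[T_j,t]$ for $j<k$.* For $j\in V\subseteq[k]$, non-negativity of the signals gives $u_{jj}\le e^{z_{jj}^r+b_j}/\sum_{i\in V}e^{b_i}$. Hence

$$L\ge\psi(|V|)-\sum_{i\in V}z_{ii}^r.$$

Take $V=\{j\}\cup\{m+1,\dots,k\}$ with $j\le m<k$, and apply Lemma 7. On $[T_m,t_m]$ we get $z_{jj}^r\ge\Omega(1)-o(1)$. On $[t_m,\min(t,T_{m+1})]$ we get

$$z_{jj}^r\ge\psi(k-m+1)-\psi(k-m)-1-o(1)\ge2\log2-1-o(1).$$

In particular $z_{jj}$ keeps its sign after $T_j$. Since $\frac d{dt}\langle w_j,v_j^\ast\rangle=rq_jz_{jj}^{r-1}$, we obtain the first of the bounds

$$\int_{T_j}^tq_j|z_{jj}|^{r-1}=O(R)\quad(j<k),\qquad\int_0^{\min(t,T_j)}q_jz_{jj}^r=O(1)\quad(j\le k).\tag{14}$$

The second follows from Lemma 7(b) for $j<k$, and from $\|w_k\|=O(\delta)$ and (13) for $j=k$.

*Step 2: the biases.* By (1),

$$\frac1{2r}\frac d{dt}\|w_i\|^2=q_iz_{ii}^r-\sum_{j\ne i}u_{ij}z_{ij}^r.\tag{15}$$

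By (14), $\int_0^tq_iz_{ii}^r=O(R^2)$. Then (15) gives $\int_0^tu_{ij}z_{ij}^r=O(R^2)$ for $i\ne j$. Step 1 and (14) also give $\int_{T_j}^tq_j=O(R)$. Equation (4) and Lemmas 1 and 2 now yield $\|b-\beta\|=O(R^2)$ on $[0,t]$. In particular,

$$A:=2\max_{[0,t]}\|b\|+2\log t=O(\log t+R^2).$$

*Step 3: a perceptron-type bound, after Novikoff (1962).* Summing (15) gives $\frac d{dt}\|W\|_F^2=2r\sum_{i\ne j}u_{ij}E_{ij}$, where $E_{ij}=z_{jj}^r-z_{ij}^r$. On $[0,t]$ we have $u_{ij}\le e^{A-E_{ij}}/t^2$.

If $E_{ij}\ge A$, then $u_{ij}E_{ij}\le A/t^2$. Otherwise $E_{ij}\le\min(A,z_{jj}^r)$, which is at most both $z_{jj}^r$ and $A^{1/r}|z_{jj}|^{r-1}$. Integrating and using (14),

$$R^2=O(1+A/t+A^{1/r}R).$$

Since $t$ is large and $A=O(\log t+R^2)$, the term $A/t$ can be absorbed. So $R^r=O(\log t+R^2)$, and $r>2$ gives $R^r=O(\log t)$.

**The plateau.** By Step 2 and Lemma 1(2), $\Delta_{\min}=\log t\pm O((\log t)^{2/r})$. Every interpolated signal lies in $[0,O(\delta^r+\alpha^r\log t)]$. For $\alpha\in[\delta^r,c]$ with $c$ small, this upper bound is less than $\alpha\Delta_{\min}$. Every sample is then assigned to class $k$, which proves part 3. ∎

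### D.3 Odd degree

**Proof of Proposition 2.** For $\{i,j\}=\{1,2\}$, let $X_i=\langle w_i,v_i\rangle$ and $Y_i=-\langle w_i,v_j\rangle$. Since $r-1$ is even, (1) gives

$$\dot X_i=r(q_iX_i^{r-1}+\chi q_jY_i^{r-1}),\qquad\dot Y_i=r(\chi q_iX_i^{r-1}+q_jY_i^{r-1}).$$

Hence $0\le\chi\dot X_i\le\dot Y_i\le\dot X_i/\chi$. Until some $X_i$ reaches $1$, all signals are $O(1)$, and $L\le L(0)$ forces $|b_1-b_2|=O(1)$.

Once $X_i\ge1$, we have $Y_i\ge\chi X_i/2$, so $\dot X_i=\Omega((q_1+q_2)X_i^{r-1})$. The remaining movement of $b$ is therefore $O(\int(q_1+q_2))=O(\int_1^\infty X^{1-r}dX)=O(1)$. ∎
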